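# Variational inference over all elliptical distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An elliptical approximation to a posterior $\pi$ consists of a center, a scatter matrix, and a radial profile. Known guarantees for variational inference (VI) freeze either the profile or the other two, and the joint problem appears to be non-convex. We show that it is geodesically convex for every log-concave $\pi$, once the radius is transported on a logarithmic scale and the scatter follows affine-invariant geodesics. Every log-concave distribution then has a unique best elliptical approximation, which generalizes the John ellipsoid. With the center fixed, we extend the convexity to a broad class of heavy-tailed, non-log-concave targets, using the B-theorem from convex geometry. In both settings, under polynomial growth conditions, our algorithm `ellVI` reaches the global optimum to any prescribed accuracy in polynomial time. For the heavy-tailed class, optimizing the center as well is NP-hard.

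## 1 Introduction

Given a posterior $\pi=Z^{-1}e^{-V}$ on $\mathbb R^d$ and a family $\mathcal C$ of tractable distributions, variational inference asks for
$$\operatorname*{arg\,min}_{\mu\in\mathcal C}\ \mathrm{KL}(\mu\,\|\,\pi).$$
A larger family gives a better approximation, provided that one can still find its best member.

For Gaussian families and convex $V$, this is well understood. The objective is convex in the mean and a square root of the covariance (Titsias and Lázaro-Gredilla, 2014; Domke, 2020). This yields guarantees for Wasserstein methods (Lambert et al., 2022; Diao et al., 2023) and for black-box VI (Domke et al., 2023; Kim et al., 2023). Labarrière et al. (2026) treat other elliptical location–scale families. In all of these works the radial profile, and hence the tail behavior, is chosen beforehand. Domke and Sheldon (2018) and Bånkestad et al. (2023) use more flexible elliptical families, without global optimization guarantees.

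Ghafourpour, Chewi, Figalli and Pooladian (2026) solve the complementary problem. Their algorithm `radVI` optimizes over all radial profiles, after a Gaussian approximation has supplied the center and the scatter. Their analysis needs $\pi$ to be log-smooth and strongly log-concave. This excludes the Student-$t$, Laplace and logistic targets on which the method is most useful, and they ask for guarantees without log-concavity.

A second gap is that the scatter supplied by a Gaussian fit can be arbitrarily bad for the final approximation (Remark 3.6). One would like to optimize all three ingredients together. However, a transport map $x\mapsto m+\Psi(\|x\|)\,Ax/\|x\|$ is bilinear in $(A,\Psi)$, so the usual arguments give convexity only in each block separately.

### 1.1 Contributions

We study VI over the family $\mathcal C_{\rm ell}$ of all densities
$$h\big((x-m)^\top\Sigma^{-1}(x-m)\big),$$
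where $m\in\mathbb R^d$, $\Sigma\succ0$ and $h\ge0$ are all free. To our knowledge, we give the first global optimization guarantees for this problem.

In Section 3, we exhibit a geometry in which the objective is *jointly* convex (Theorem 3.2). This holds for every log-concave target, with no smoothness or strong convexity. With the center fixed at the origin, it also holds for potentials such as
$$V(x)=\text{convex}+\sum_i\beta_i\log\big(1+N_i(x)^2\big),$$
where $\beta_i\ge0$ and the $N_i$ are arbitrary seminorms. We deduce that there are no spurious stationary points (Corollary 3.3), and that a log-concave target has a unique minimizer (Theorem 3.4). For even heavy-tailed targets built from Euclidean seminorms, fixing the center loses nothing (Theorem 3.5).

In Section 4, we propose `ellVI`, which makes one gradient query per iteration and comes within $\varepsilon$ of the optimal KL divergence in polynomial time (Theorem 4.2). This answers the question of Ghafourpour et al. for a class that contains their three heavy-tailed examples, even when the scatter is unknown. Under their assumptions, with condition number $\kappa$ and $\varepsilon\ge1/d$, the cost is $\widetilde O(\kappa^7d^2/\varepsilon)$ queries. Up to logarithms, the dependence on $d$ and $\varepsilon$ is that of the standard bound for full-covariance Gaussian black-box VI (Domke et al., 2023). Finally, the fixed center in the heavy-tailed case cannot be dropped unless $\mathsf{NP}=\mathsf{RP}$ (Proposition 4.4).

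### Notation

Throughout, $d\ge2$. The vector $\theta$ is uniform on the unit sphere, whose area is $s_d$, and $u$ is an independent uniform variable on $(0,1)$. We identify measures with their densities. We write $\operatorname{cond}$ for the condition number of a matrix and $\log^+=\max(\log,0)$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\widetilde O$ also hides logarithms.

## 2 Background

### 2.1 Log-polar geodesics

Let $\mathcal S$ be the set of positive definite matrices with determinant one. For $\Sigma_0,\Sigma_1\in\mathcal S$, put
$$H=\tfrac12\log\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big),\qquad \mathsf d(\Sigma_0,\Sigma_1)=\|H\|_{\rm F}.$$
Note that $\operatorname{tr}H=0$. The space $(\mathcal S,\mathsf d)$ is a Hadamard manifold (Bhatia, 2007, Chapter 6). Projections onto its closed geodesically convex subsets are therefore 1-Lipschitz (Bridson and Haefliger, 1999, Proposition II.2.4).

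Every member of $\mathcal C_{\rm ell}$ is the law $\mu_z$ of
$$X=m+e^{\Phi(u)}\,\Sigma^{1/2}\theta,\qquad z=(m,\Sigma,\Phi),$$
where $\Sigma\in\mathcal S$ and $\Phi$ is the quantile function of a density $\nu$ on $\mathbb R$, the law of the *log-radius*. We join $z_0$ to $z_1$ by the *log-polar geodesic*
$$m_t=(1-t)m_0+tm_1,\qquad \Sigma_t=\Sigma_0^{1/2}e^{2tH}\Sigma_0^{1/2},\qquad \Phi_t=(1-t)\Phi_0+t\Phi_1. \tag{1}$$
The corresponding distance is
$$\rho(z_0,z_1)^2=\|m_0-m_1\|^2+\mathsf d(\Sigma_0,\Sigma_1)^2+d\,\|\Phi_0-\Phi_1\|_{L^2(0,1)}^2 .$$
Each $\Phi_t$ is the quantile function of a density $\nu_t$, and $\nu_t(\Phi_t)\,\Phi_t'=1$ almost everywhere (McCann, 1997).

The set $\mathcal S_B=\{\Sigma\in\mathcal S:\operatorname{cond}\Sigma\le B\}$ is geodesically convex, because $\log\lambda_{\max}(\Sigma_t^{\pm1})$ is a supremum of log-sum-exp functions of $t$. Moreover, $\mathsf d(\Sigma_0,\Sigma_1)\ge\frac12\|\log\Sigma_0-\log\Sigma_1\|_{\rm F}$, with equality for commuting matrices. Hence projection onto $\mathcal S_B$ clips the log-eigenvalues to an interval of length $\log B$, placed so that their sum remains zero.

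### 2.2 The B-theorem

For heavy tails we use the following extension of a Gaussian result of Cordero-Erausquin, Fradelizi and Maurey (2004).

**Theorem 2.1** (Cordero-Erausquin and Rotem, 2023, Theorem 1). *Let $w:[0,\infty)\to\mathbb R$ be non-decreasing with $s\mapsto w(e^s)$ convex, and let $\omega$ be the measure with density $e^{-w(\|x\|)}$. For every origin-symmetric convex body $\mathsf K$ and every symmetric matrix $\Lambda$, the function $t\mapsto\omega(e^{t\Lambda}\mathsf K)$ is log-concave.*

## 3 Setup and theoretical results

Assume $0<Z<\infty$. Our problem is
$$\mathcal F^\star=\inf_z\mathcal F(z),\qquad \mathcal F(z)=\mathrm{KL}(\mu_z\,\|\,\pi), \tag{ellVI}$$
in one of two settings.

**(LC)** *Log-concave targets.* The potential $V:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. Every $z$ is admissible.

**(HT)** *Heavy-tailed targets.* We have $V=V_0+\sum_{i=1}^n\phi_i\circ N_i$. Here $V_0:\mathbb R^d\to(-\infty,\infty]$ is convex and lower semicontinuous, each $N_i$ is a non-zero seminorm, and each $s\mapsto\phi_i(e^s)$ is finite, convex and non-decreasing. The admissible $z$ are those with $m=0$.

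In (HT), $V_0$ need not be symmetric and $\pi$ may be multimodal. One may take $\phi(r)=\beta\log(1+r^q)$ or $\beta r^q$ for any $\beta,q>0$. By Prékopa's theorem, one may also take the potential of any Gaussian scale mixture whose log-variance has a log-concave law. Thus (HT) contains the multivariate Student-$t$, Laplace and logistic laws with arbitrary scatter. It also contains log-concave likelihoods combined with Student-$t$, bridge or horseshoe priors.

The proofs for this section are in Appendix A.

### 3.1 Joint convexity

Define
$$\psi_{m,\Sigma}(s)=\mathbb E\,V(m+e^s\Sigma^{1/2}\theta)-d\cdot s,\qquad \nu_{m,\Sigma}\propto e^{-\psi_{m,\Sigma}},$$
$$\mathcal G(m,\Sigma)=-\log\Big(\frac{s_d}{Z}\int_{\mathbb R} e^{-\psi_{m,\Sigma}}\Big).$$
The next statement is the stationarity condition of Ghafourpour et al., written in log-polar coordinates.

**Proposition 3.1** (Optimal profile). *We have*
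$$\mathcal F(z)=\int_0^1\big[\psi_{m,\Sigma}(\Phi)-\log\Phi'\big]+\log\frac Z{s_d}=\mathrm{KL}(\nu\,\|\,\nu_{m,\Sigma})+\mathcal G(m,\Sigma). \tag{2}$$
*If $\mathcal G(m,\Sigma)=\infty$, all three expressions are understood to be infinite.*

Our main structural result is the following.

**Theorem 3.2** (Joint convexity). *Under (LC) or (HT), $t\mapsto\mathcal F(z_t)$ is convex along every log-polar geodesic with admissible endpoints. Moreover, on the admissible pairs $(m,\Sigma)$, the function $\mathcal G$ is geodesically convex and each $\psi_{m,\Sigma}$ is convex.*

The mechanism has two parts. Along (1), the logarithms of the radius and of the axis lengths add, which removes the bilinearity. It then remains to show that the average of $V$ over an ellipsoid is convex in the logarithms of the axis lengths. For convex $V$ this follows from reflection symmetry. For (HT) we obtain it from a limiting case of Theorem 2.1.

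Geodesic convexity on $\mathcal S$ is familiar from scatter estimation (Wiesel, 2012), where it holds for each data point. Here it fails for a fixed $\theta$ and appears only after averaging. Our geometry also differs from the Fisher–Rao geometry, in which even Gaussian VI is not geodesically convex (Lai and Chen, 2026, Remark 2.2).

For convex $V$ and a fixed center, a related convexity follows from Ball's (1988) theorem on radial integrals of log-concave functions, which was our starting point. Faifman and Polterovich (2026) use the Gaussian B-theorem to prove geodesic convexity of a Dirichlet eigenvalue.

**Corollary 3.3** (No spurious stationary points). *Assume (LC) or (HT). Let $z$ be admissible, with $\mathcal F(z)<\infty$ and $\nu=\nu_{m,\Sigma}$. Suppose that $\mathcal F(\cdot,\cdot,\Phi)$, as a function of the admissible pair, is differentiable at $(m,\Sigma)$ with zero gradient. Then $\mathcal F(z)=\mathcal F^\star$.*

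### 3.2 Properties of the minimizer

**Theorem 3.4** (Existence, uniqueness and stability). *Under (LC), $\mathrm{KL}(\cdot\,\|\,\pi)$ has a unique minimizer $\pi^\star_{\rm ell}$ over $\mathcal C_{\rm ell}$. If $V$ is $\ell$-strongly convex, then for all $\mu\in\mathcal C_{\rm ell}$,*
$$\frac\ell2\,W_2^2(\mu,\pi^\star_{\rm ell})\le \mathrm{KL}(\mu\,\|\,\pi)-\mathrm{KL}(\pi^\star_{\rm ell}\,\|\,\pi). \tag{3}$$

If $\pi$ is uniform on a convex body, then $\pi^\star_{\rm ell}$ is uniform on the inscribed ellipsoid of largest volume, the John ellipsoid. Earlier functional John ellipsoids fix the profile and impose pointwise domination (Alonso-Gutiérrez et al., 2018; Ivanov and Naszódi, 2022).

Uniqueness implies that $\pi^\star_{\rm ell}$ inherits every affine symmetry of $\pi$. It is the hypothesis behind symmetry-based recovery results such as those of Marks et al. (2026).

**Theorem 3.5** (Even targets). *Assume (HT), with $V_0$ even and $N_i(x)=\|P_ix\|$ for matrices $P_i$. Then $\mathcal F(m,\Sigma,\Phi)\ge\mathcal F(0,\Sigma,\Phi)$ for all $m,\Sigma,\Phi$. Hence $\mathcal F^\star$ is the infimum over all of $\mathcal C_{\rm ell}$.*

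**Remark 3.6** (Whitening once is not enough). Let $V(x)=\frac12\|x\|^2+\frac L2(|x_1|-r)_+^2$ and $g\sim\mathcal N(0,I)$. The law of $g$ conditioned on $\|g\|\le r$ is elliptical. It shows that $\mathcal F^\star\le-\log\mathbb P(\|g\|\le r)$ for every $L$, which is small for large $r$.

Gaussian VI returns $\mathcal N(0,\operatorname{diag}(\tau^2,1,\dots,1))$ with $\tau^{-2}=1+L\,\mathbb P(\tau|g_1|>r)$, so $\tau\to0$ as $L\to\infty$. A centered law $\mu$ with covariance $C$ satisfies
$$\mathrm{KL}(\mu\,\|\,\pi)\ge\tfrac12(\operatorname{tr}C-d-\log\det C)+\log\mathbb P(|g_1|\le r).$$
The right side diverges as $\operatorname{cond}C\to\infty$, and changing the profile leaves $\operatorname{cond}C=\tau^{-2}$. So Gaussian VI followed by exact radial VI can have arbitrarily large error while $\mathcal F^\star$ is arbitrarily small.

## 4 Localize, parametrize, optimize

We now assume query access to $\nabla V$, together with a quantitative condition.

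**(G)** $V$ is locally Lipschitz on $\mathbb R^d\setminus\{0\}$. There are $R\ge2$, $p\ge1$ and $\gamma\in(0,1]$ such that, almost everywhere,
$$\|x\|\,\|\nabla V(x)\|\le R(1+\|x\|^p),\qquad
\langle x,\nabla V(x)\rangle\ \begin{cases}\ge d+\gamma&\text{if }\|x\|\ge R,\\ \le d-\gamma&\text{if }\|x\|\le1/R.\end{cases}$$

This condition permits kinks, a pole at the origin, and an infinite mean. It holds for every log-concave target whose potential grows polynomially, and for the multivariate Student-$t$, Laplace and logistic laws. It excludes hard constraints and the poles of the horseshoe prior. We write $C$ for constants depending only on $p$ and $\gamma$.

For explicit rates we use the following special case of (LC), which is the assumption of Ghafourpour et al. after rescaling:
$$I\preceq\nabla^2V\preceq\kappa I,\qquad\nabla V(0)=0. \tag{WC}$$

The proofs for this section are in Appendix B.

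### 4.1 Approximation guarantees

Let $\mathcal Q$ be the set of continuous non-decreasing functions $[0,1]\to[s_-,s_+]$ that are affine on each interval $[(j-1)/J,j/J]$. We optimize over the geodesically convex set
$$\mathcal Z=\{\|m\|\le M\}\times\mathcal S_B\times\mathcal Q,$$
with $\mathcal F=\infty$ when $\Phi$ has a flat piece.

**Theorem 4.1** (Approximation). *Let $\varepsilon\in(0,1)$. For a suitable $J\asymp\varepsilon^{-1}\log(2/\varepsilon)$, we have $\min_{\mathcal Z}\mathcal F\le\mathcal F^\star+\varepsilon/2$ in each of the following cases.*

*(a) Under (G) and either (LC) or (HT), with $B=e^{s_+}=e^{-s_-}=(dR/\varepsilon)^C$. Here $M=(dR)^C$ under (LC) and $M=0$ under (HT).*

*(b) Under (WC) and $\varepsilon\ge e^{-d}$, with $M=\sqrt d$, $B=\kappa$, $e^{s_-}=c\sqrt d/\kappa$ and $e^{s_+}=\sqrt d/c$, for a universal $c>0$.*

The number of knots depends on neither the dimension nor the target. No regularity theory for transport maps is needed, because the optimal log-radius is log-concave even when $\pi$ is not.

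### 4.2 Proposed algorithm: `ellVI`

Piecewise linear monotone maps were used for VI by Jiang et al. (2024) and Ghafourpour et al. We apply them to the log-radius and combine them with a Riemannian gradient step. By (2), on $\mathcal Z$ the objective equals $\mathcal V+\mathcal H$ up to a constant, where
$$\mathcal V(z)=\mathbb E\big[V(m+e^{\Phi(u)}\Sigma^{1/2}\theta)-d\,\Phi(u)\big],\qquad \mathcal H(\Phi)=-\int_0^1\log\Phi'.$$

**Algorithm 1** (`ellVI`). Initialize $m_0=0$, $\Sigma_0=I$ and $\Phi_0(u)=s_-+u(s_+-s_-)$. For $k=0,\dots,K-1$:

1. Draw fresh $u,\theta$. Set $y=e^{\Phi_k(u)}\Sigma_k^{1/2}\theta$ and query $\xi=\nabla V(m_k+y)$.
2. Set $\lambda=\langle\xi,y\rangle-d$. Let $\Gamma$ be the traceless symmetric part of $e^{\Phi_k(u)}\Sigma_k^{1/2}\xi\theta^\top$.
3. With step size $\eta_k$, update
$$m_{k+1}=\operatorname{Proj}_{\{\|m\|\le M\}}(m_k-\eta_k\xi),\qquad \Sigma_{k+1}=\operatorname{Proj}_{\mathcal S_B}\big(\Sigma_k^{1/2}e^{-2\eta_k\Gamma}\Sigma_k^{1/2}\big),$$
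$$\Phi_{k+1}=\operatorname*{arg\,min}_{\Phi\in\mathcal Q}\Big\{\lambda\Phi(u)+\mathcal H(\Phi)+\frac d{2\eta_k}\|\Phi-\Phi_k\|_{L^2}^2\Big\}.$$

Return $\hat z$, chosen uniformly from $z_0,\dots,z_{K-1}$.

An iteration costs one query, $O(d^3)$ linear algebra, and a convex program in $J+1$ variables. The output has an explicit density and can be sampled without further queries.

### 4.3 Optimization guarantees

**Theorem 4.2** (Global convergence of `ellVI`). *With $\mathcal Z$ as in Theorem 4.1 and suitable step sizes, $\mathbb E\,\mathcal F(\hat z)\le\mathcal F^\star+\varepsilon$ after $K$ iterations, where:*

*(a) under (G) and either (LC) or (HT), $K\le(dR/\varepsilon)^C$, and the number of arithmetic operations obeys a bound of the same form;*

*(b) under (WC) and $\varepsilon\ge e^{-d}$,*
$$K=\widetilde O\Big(\kappa^7\Big(\frac{d^2}\varepsilon+\frac d{\varepsilon^2}\Big)\Big),$$
*and also $\mathbb E\,W_2^2(\mu_{\hat z},\pi^\star_{\rm ell})\le2\varepsilon$.*

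In particular, if the target in (a) is itself an admissible elliptical law, with unknown scatter and profile, then $\mathbb E\,\mathrm{KL}(\mu_{\hat z}\|\pi)\le\varepsilon$.

The theorem follows from Theorems 3.2 and 4.1 and the next estimate. Its proof follows the pattern of Zhang and Sra (2016), but a direct computation on $\mathcal S$ keeps the curvature factor $\zeta$ free of the dimension.

**Proposition 4.3.** *Suppose that $\mathcal V$ is $\alpha$-strongly convex along geodesics of $(\mathcal Z,\rho)$, where $\alpha\ge0$, and that $\mathcal Z$ has diameter at most $D$. Suppose that $\|\xi\|^2+\|\Gamma\|_{\rm F}^2+4J\lambda^2/d\le\sigma^2$ almost surely at each step. Take $\eta_k^{-1}=\beta+\alpha(k+1)$ with $\beta\ge\sigma$, and put $\zeta=3+\log B$. Then*
$$\mathbb E\,\mathcal F(\hat z)-\min_{\mathcal Z}\mathcal F\le\frac1{2K}\Big(\beta D^2+\zeta\sigma^2\sum_{k<K}\eta_k\Big).$$

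### 4.4 Hardness with a free center

**Proposition 4.4.** *Consider explicitly given potentials satisfying (HT) and (G) with $p=\gamma=1$. Suppose a randomized algorithm runs in time polynomial in $d$, $R$ and the input size, and returns an efficiently samplable $\hat\mu\in\mathcal C_{\rm ell}$ with*
$$\mathbb E\,\mathrm{KL}(\hat\mu\,\|\,\pi)\le\inf_{\mu\in\mathcal C_{\rm ell}}\mathrm{KL}(\mu\,\|\,\pi)+1.$$
*Then $\mathsf{NP}=\mathsf{RP}$.*

## 5 Conclusion

In log-polar geometry, elliptical VI is a convex problem. This holds with a free center for all log-concave targets, and with a fixed center for a large heavy-tailed class. The radial profile can therefore be learned together with the scatter at polynomial cost.

Our results are theoretical. We have not optimized the exponents in Theorem 4.2, we prove uniqueness only under (LC), and we make no claim about hierarchical targets such as Neal's funnel. The reduction in Proposition 4.4 uses $d$ non-convex terms. It would be interesting to know whether the center can be optimized efficiently when there is only one.

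## A Omitted proofs from Section 3

### A.1 Proof of Proposition 3.1

Each $\phi_i(e^s)$ dominates an affine function of $s$, and $\log N_i$ is integrable on every ellipsoid. Hence $\psi_{m,\Sigma}$ takes values in $(-\infty,\infty]$.

Use the coordinates $x=m+e^s\Sigma^{1/2}\theta$, with reference measure $\mathrm ds\otimes\mathrm{Law}(\theta)$. The densities of $\mu_z$ and $\pi$ become $\nu(s)$ and $s_dZ^{-1}e^{d\cdot s-V(x)}$. The negative part of their log-ratio is $\mu_z$-integrable, so we may integrate over $\theta$ first:
$$\mathcal F(z)=\int(\log\nu+\psi_{m,\Sigma})\,\mathrm d\nu+\log(Z/s_d).$$
Substituting $s=\Phi(u)$ gives the first formula. Jensen's inequality gives $s_d\int e^{-\psi_{m,\Sigma}}\le Z$, and normalizing gives the second. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

**Lemma A.1.** *For an invertible matrix $A$ and $a\in\mathbb R^d$, let*
$$U(m,a)=\mathbb E\,V\big(m+A\operatorname{diag}(e^{a_1},\dots,e^{a_d})\,\theta\big).$$
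*If $V$ is convex and lower semicontinuous, then $U$ is jointly convex and non-decreasing in each $a_j$. Under (HT), $U(0,\cdot)$ is convex. Integrability of $e^{-V}$ is not needed.*

*Proof.* **Step 1: Convex potentials.** The function $(m,b)\mapsto\mathbb EV(m+A\operatorname{diag}(b)\theta)$ is convex on $\mathbb R^d\times\mathbb R^d$. It is even in each $b_j$, because the law of $\theta$ is invariant under coordinate reflections. So it is non-decreasing in each $b_j\ge0$. Substituting the convex functions $b_j=e^{a_j}$ preserves convexity.

**Step 2: $V=\log^+N$ for a seminorm $N$.** Replacing $N$ by $N+\epsilon\|\cdot\|$ and letting $\epsilon\to0$, we may assume that $N$ is a norm. Restrict $a$ to a line, and absorb $A$ and the base point of the line into $N$. We must show that
$$g(t)=\mathbb E\log^+N(e^{t\Lambda}\theta)$$
is convex for diagonal $\Lambda$.

Let $\mathsf K$ be the unit ball of $N$. For $\delta\in(0,1)$, let $\omega_\delta$ have density $\max(\|x\|,\delta)^{-d}\,\mathbf 1_{\|x\|\le1}$. Its total mass $T_\delta$ tends to infinity as $\delta\to0$. Apply Theorem 2.1 with $w(r)=d\log\max(r,\delta)+k\log^+r$ and let $k\to\infty$. This shows that $t\mapsto\omega_\delta(e^{-t\Lambda}\mathsf K)$ is log-concave.

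Fix a compact interval of values of $t$. For small $\delta$, every $e^{-t\Lambda}\mathsf K$ contains the ball of radius $\delta$. Polar coordinates then give
$$T_\delta-\omega_\delta(e^{-t\Lambda}\mathsf K)=s_d\,\mathbb E\int_0^1\mathbf 1\{rN(e^{t\Lambda}\theta)>1\}\,\frac{\mathrm dr}r=s_d\,g(t).$$
Therefore $t\mapsto-T_\delta\log\big(1-s_dg(t)/T_\delta\big)$ is convex on the interval. As $\delta\to0$ it converges to $s_dg(t)$, so $g$ is convex.

**Step 3: General $\phi\circ N$.** The function $s\mapsto\phi(e^{\max(s,-k)})$ is convex, and it is constant for $s\le-k$. Let $\tau_k\ge0$ be its distributional second derivative. Then
$$\phi\big(\max(r,e^{-k})\big)=\phi(e^{-k})+\int\log^+(e^{-c}r)\,\tau_k(\mathrm dc). \tag{4}$$
Step 2 gives the claim for this truncation of $\phi$, and monotone convergence as $k\to\infty$ gives it for $\phi$. Summing over the terms of $V$ completes the proof. ∎

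Now consider the geodesic (1). Write $H=O\operatorname{diag}(h)O^\top$ with $O$ orthogonal, and put $A=\Sigma_0^{1/2}O$. Since $A\operatorname{diag}(e^{2th})A^\top=\Sigma_t$, the vector
$$X_t=m_t+e^{\Phi_t(u)}A\operatorname{diag}(e^{th})\,\theta \tag{5}$$
has law $\mu_{z_t}$, and
$$\psi_{m_t,\Sigma_t}(s)=U(m_t,\,th+s\mathbf 1)-d\cdot s.$$
By Lemma A.1 this is jointly convex in $(t,s)$. Both $\Phi_t(u)$ and $\Phi_t'(u)$ are affine in $t$, so the integrand in (2) is convex in $t$ for almost every $u$. Hence $\mathcal F(z_t)$ is convex. Minimizing over $\Phi_0$ and $\Phi_1$ gives the convexity of $\mathcal G$. This proves Theorem 3.2. The argument also shows that $\mathcal V$ is geodesically convex on $\mathcal Z$.

For Corollary 3.3, let $g(t)$, $t\in\mathbb R$, be the value of $\mathcal G$ along a geodesic passing through $(m,\Sigma)$ at $t=0$. By (2), $\mathcal G\le\mathcal F(\cdot,\cdot,\Phi)$, with equality at $t=0$. Thus $g(t)\le g(0)+o(|t|)$. By convexity, as $t\downarrow0$,
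$$g(1)-g(0)\ge\frac{g(0)-g(-t)}t\ge-o(1).$$
So $(m,\Sigma)$ minimizes $\mathcal G$. ∎

### A.3 Proof of Theorem 3.4

**Step 1: Existence.** An integrable log-concave density satisfies $V(x)\ge a\|x\|-b$ for some $a>0$ and $b\in\mathbb R$. We have $\|m+y\|+\|m-y\|\ge\|m\|+\|y\|$, and $\mathbb E\|\Sigma^{1/2}\theta\|\ge\|\Sigma\|_{\rm op}^{1/2}\,\mathbb E|\theta_1|\ge\|\Sigma\|_{\rm op}^{1/2}/d$. By the symmetry $\theta\mapsto-\theta$, these give
$$\int e^{-\psi_{m,\Sigma}}\le e^{b-a\|m\|/2}\Big(\frac{2d^2}{a\,\|\Sigma\|_{\rm op}^{1/2}}\Big)^d. \tag{6}$$
Since $\det\Sigma=1$, the sublevel sets of $\mathcal G$ are relatively compact.

By Fatou's lemma, $\psi_{m,\Sigma}(s)$ is lower semicontinuous in $(m,\Sigma)$. The same estimates bound $e^{-\psi_{m,\Sigma}(s)}$ by the integrable function $\exp(b+d\cdot s-ae^s/(2d))$. The reverse Fatou lemma then shows that $\mathcal G$ is lower semicontinuous. It is finite when $m$ lies in the interior of $\{V<\infty\}$. So $\mathcal G$ attains a finite minimum, and by (2) so does $\mathcal F$.

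**Step 2: Two minimizers are translates.** Let $z_0,z_1$ be minimizers. By (2) and Theorem 3.2, $\nu_0$ and $\nu_1$ are log-concave, so $\Phi_0,\Phi_1\in C^1(0,1)$. The function $\mathcal F(z_t)$ is constant, and strict convexity of $-\log$ in (2) forces $\Phi_0'=\Phi_1'$. Thus $\Phi_1=\Phi_0+c$ for a constant $c$.

In the notation of (5),
$$X_0=m_0+AY,\qquad X_1=m_1+A\operatorname{diag}(b)Y,\qquad Y=e^{\Phi_0(u)}\theta,\quad b_j=e^{h_j+c}.$$
The entropy of $Y$ is finite, since $\nu_0$ is log-concave. The vector $(X_0+X_1)/2$ is elliptical, and its expected potential is at most the average of those of $X_0$ and $X_1$. Its entropy exceeds their average entropy by $\sum_j\log\frac{1+b_j}{2\sqrt{b_j}}$. Minimality therefore forces $b_j=1$ for all $j$, and it forces equality in the convexity inequality for $V$.

**Step 3: The centers agree.** Change coordinates so that $A=I$, and suppose that $v=m_1-m_0\ne0$. Put $\bar m=(m_0+m_1)/2$.

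By the monotonicity in Lemma A.1, the density of $Y$ is positive exactly on a centered open ball $\mathsf B$, up to null sets. The radius may be infinite. The potential $V$ is finite almost everywhere on $m_0+\mathsf B$ and $m_1+\mathsf B$. It is therefore finite and continuous on the open convex set $\Omega=[m_0,m_1]+\mathsf B$.

By Step 2 and continuity, $2V(\bar m+y)=V(m_0+y)+V(m_1+y)$ for every $y\in\mathsf B$. So $V$ is affine on each segment $y+[m_0,m_1]$. These segments overlap, so $V$ is affine on every chord of $\Omega$ parallel to $v$. If $\mathsf B=\mathbb R^d$, this contradicts $Z<\infty$.

Suppose instead that $\mathsf B$ is bounded. The integrable function $l(y)=V(m_1+y)-V(m_0+y)$ depends only on the component of $y$ orthogonal to $v$. For small $\delta>0$,
$$\mathbb EV\big(\bar m+(I+\delta vv^\top)Y\big)=\mathbb EV(\bar m+Y)+\delta\,\mathbb E[\langle v,Y\rangle\, l(Y)]=\mathbb EV(\bar m+Y),$$
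where the last equality follows by reflecting $Y$ in $v^\perp$. The entropy increases by $\log(1+\delta\|v\|^2)$, which contradicts minimality.

**Step 4: Stability.** Let $z_0$ be the minimizer and let $\mathcal F(z_1)<\infty$. Both laws have finite second moments, because $\pi$ is sub-Gaussian. With $y_j=h_j+\Phi_1-\Phi_0$, formula (5) gives
$$q(t):=\mathbb E\|X_t\|^2=\|m_t\|^2+\frac1d\sum_j\|Ae_j\|^2\int_0^1e^{2\Phi_0}e^{2ty_j}. \tag{7}$$
Lemma A.1, applied to $V-\frac\ell2\|\cdot\|^2$, shows that $\mathcal F(z_t)-\frac\ell2q(t)$ is convex. Together with $\mathcal F(z_t)\ge\mathcal F(z_0)$, this yields
$$\mathcal F(z_1)-\mathcal F(z_0)\ge\frac\ell2\Big(q(1)-q(0)-\frac{q(t)-q(0)}t\Big),\qquad 0<t<1.$$
As $t\downarrow0$, monotone convergence shows that the bracket tends to
$$\|m_1-m_0\|^2+\frac1d\sum_j\|Ae_j\|^2\int_0^1e^{2\Phi_0}\big(e^{2y_j}-1-2y_j\big).$$
Since $e^{2y}-1-2y\ge(e^y-1)^2$, this is at least $\mathbb E\|X_1-X_0\|^2\ge W_2^2(\mu_{z_0},\mu_{z_1})$. ∎

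### A.4 Proof of Theorem 3.5

By (2), it suffices to prove $\mathbb EV(m+A\theta)\ge\mathbb EV(A\theta)$ for invertible $A$. For the term $V_0$, the left side is convex and even in $m$, so the inequality holds. By (4), it remains to treat $\log^+\|Px\|$.

Write $\theta=e\cos t+e'\sin t$, where $(e,e')$ is a uniformly random orthonormal pair and $t$ is an independent uniform angle. Conditionally on $(e,e')$, we must show
$$\mathbb E\log^+\|m'+a\cos t+b\sin t\|\ge\mathbb E\log^+\|a\cos t+b\sin t\|$$
for vectors $m',a,b$ in a Euclidean space, which we may take to have dimension at least two.

Projecting onto a plane containing $a$ and $b$ can only decrease the left side. Identify this plane with $\mathbb C$ and put $\chi=e^{it}$. The two norms become $|c_0+c_1\chi+c_2\chi^2|$ and $|c_0+c_2\chi^2|$, where $c_0=(a+ib)/2$, $c_2=(a-ib)/2$, and $c_1$ is the projection of $m'$. The resulting inequality is a special case of a theorem of Arestov (1981), and it has a short direct proof.

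Jensen's formula gives
$$\mathbb E\log|c_0+c_1\chi+c_2\chi^2|\ge\log\max(|c_0|,|c_2|)=\mathbb E\log|c_0+c_2\chi^2|.$$
Replace $c_0$ by $c_0+\chi'$, with $\chi'$ independent and uniform on the unit circle. Averaging over $\chi'$ and using $\mathbb E\log|w+\chi'|=\log^+|w|$ finishes the proof. ∎

## B Omitted proofs from Section 4

### B.1 Proof of Theorem 4.1

We need one lemma for the profile and one for the scatter.

**Lemma B.1.** *Let $\psi:\mathbb R\to\mathbb R$ be convex, with $\psi'\le-\tau$ on $(-\infty,a)$ and $\psi'\ge\tau$ on $(b,\infty)$, where $\tau>0$. Let $\Phi^\star$ be the quantile function of $\nu\propto e^{-\psi}$. Let $\Phi$ interpolate linearly the values $\Phi(j/J)=q_j:=\Phi^\star\big(\frac{j+1}{J+2}\big)$, $0\le j\le J$, and let $\hat\nu$ be the law of $\Phi(u)$. Then*
$$a-\frac{\log(J+2)}\tau\le\Phi\le b+\frac{\log(J+2)}\tau,\qquad \mathrm{KL}(\hat\nu\,\|\,\nu)\le\frac{2+2\log(J+2)}J .$$

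*Proof.* For $s\ge b$ and $t\ge0$ we have $\nu(s+t)\le e^{-\tau t}\nu(s)$. Hence $\nu([b+t,\infty))\le e^{-\tau t}$. The left tail is similar, and the first claim follows.

On $I_j=[q_{j-1},q_j]$, the density $\hat\nu$ equals $(J+2)/J$ times the average of $\nu$ over $I_j$. Therefore
$$\mathrm{KL}(\hat\nu\,\|\,\nu)\le\frac2J+\frac1J\sum_j\operatorname{osc}_{I_j}\psi\le\frac{2+\psi(q_0)+\psi(q_J)-2\min\psi}J.$$
The positive function $\nu\circ\Phi^\star$ has derivative $-\psi'\circ\Phi^\star$, so it is concave on $(0,1)$. Thus $\nu(q_0)$ and $\nu(q_J)$ are at least $\max\nu/(J+2)$, which gives the second claim. ∎

**Lemma B.2.** *Assume (G). For each $\Sigma\in\mathcal S$ there is $\Sigma'\in\mathcal S$ with $\operatorname{cond}\Sigma'\le(dR)^C$ and $\mathcal G(0,\Sigma')\le\mathcal G(0,\Sigma)$. Moreover, $\psi_{0,\Sigma'}'(s)\le-\gamma/2$ for $s<-C\log(dR)$, and $\psi_{0,\Sigma'}'(s)\ge\gamma/2$ for $s>C\log(dR)$.*

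*Proof.* Condition (G) is invariant under rotations, so assume that $\Sigma$ is diagonal. For $a\in(0,\infty)^d$, set
$$x=e^s\operatorname{diag}(a)\theta,\qquad\psi_a(s)=\mathbb EV(x)-d\cdot s,\qquad \mathcal I(a)=\prod_ja_j\int e^{-\psi_a}.$$
The quantity $\mathcal I(a)$ is invariant under scaling of $a$, and $\mathcal G(0,\Sigma)=-\log(s_d\mathcal I(a)/Z)$ when $\Sigma\propto\operatorname{diag}(a)^2$. Normalize so that $a_1=\max_ja_j=1$. We will use the standard bound $\mathbb P(|\theta_1|\le t)\le t\sqrt d$.

For almost every $s$, we have $\psi_a'(s)=\mathbb E\langle x,\nabla V(x)\rangle-d$. Since $e^s|\theta_1|\le\|x\|\le e^s$, condition (G) gives $\psi_a'\le-\gamma$ for $s\le-\log R$. It also gives
$$\psi_a'(s)\ge\gamma-(d+1+2R^{p+1})\,\mathbb P(\|x\|<R)\ge\gamma-(d+1+2R^{p+1})\sqrt d\,Re^{-s}.$$
So $\psi_a'\ge\gamma/2$ beyond some $s_1\le C\log(dR)$ that does not depend on $a$. It follows that at least half of $\int e^{-\psi_a}$ comes from $s\le s_2:=s_1+2\gamma^{-1}\log2$.

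Put $L=R(1+e^{ps_2})$ and $a_*=\big(8L(\sqrt d+1)\big)^{-2}$. Suppose that $a_j<a_*$. Let $a'$ be obtained by multiplying $a_j$ by $e$, and let $x'$ be the corresponding point. For $s\le s_2$, every point of the segment $[x,x']$ has norm in $[\|x\|,e^{s_2}]$. Hence
$$|V(x')-V(x)|\le 2L\,\frac{|x_j|}{\|x\|}\le2L\min\Big(1,\frac{a_j}{|\theta_1|}\Big).$$
Splitting on the event $|\theta_1|\le\sqrt{a_j}$ bounds the expectation by $2L(\sqrt d+1)\sqrt{a_j}\le1/4$. Consequently
$$\mathcal I(a')\ge e\cdot e^{-1/4}\cdot\tfrac12\,\mathcal I(a)>\mathcal I(a).$$
After finitely many such steps, all coordinates lie in $[a_*,1]$. Rescaling to determinant one gives $\Sigma'$, and it shifts $s$ by at most $\log(1/a_*)\le C\log(dR)$. ∎

**Case (a) under (HT).** Choose $\Sigma$ with $\mathcal G(0,\Sigma)\le\mathcal F^\star+\varepsilon/4$ and apply Lemma B.2. By Theorem 3.2, $\psi_{0,\Sigma'}$ is convex. Lemma B.1 with $\tau=\gamma/2$, together with (2), completes the proof.

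**Case (a) under (LC).** Normalize $V(0)=0$. Condition (G) and convexity give $\|\nabla V(x)\|\le2R\max(1,\|x\|)^{p-1}$. For points inside the unit ball, this follows by moving in the gradient direction up to the unit sphere, since the directional derivative does not decrease.

Along rays from the origin, the derivative of $V$ is at least $-2R$ everywhere, and at least $1/R$ beyond radius $R$. Therefore
$$V(x)\ge\|x\|/R-2R^2-1.$$
Also $\int e^{-\psi_{0,I}}\ge e^{-2R}/d$, because $V\le2R$ on the unit ball. Comparing with (6) shows that the optimal center satisfies $\|m^\star\|\le(dR)^C$.

By convexity, $\langle x,\nabla V(m^\star+x)\rangle\ge V(m^\star+x)-V(m^\star)$. Together with the bounds above, this shows that $V(m^\star+\cdot)$ satisfies (G) with $(dR)^C$ in place of $R$. The previous case applies to this translate.

**Case (b).** Let $X\sim\pi^\star_{\rm ell}$, with parameters $(m,\Sigma)$. Optimality under affine perturbations of $X$ gives
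$$\mathbb E\nabla V(X)=0,\qquad\mathbb E[\nabla V(X)(X-m)^\top]=I.$$
Hence $\|m\|^2\le\mathbb E\|X\|^2\le\mathbb E\langle\nabla V(X),X\rangle=d$.

Let $b$ be uniform on the unit ball. The divergence theorem gives
$$\mathbb E\big[\nabla V(m+r\Sigma^{1/2}\theta)\,(r\Sigma^{1/2}\theta)^\top\big]=\frac{r^2}d\,\mathbb E\big[\nabla^2V(m+r\Sigma^{1/2}b)\big]\,\Sigma.$$
Averaging over the radius shows that $\Sigma^{-1}$ is a positive multiple of an average of Hessians. Thus $\operatorname{cond}\Sigma\le\kappa$, and so $1\le\operatorname{tr}\Sigma/d\le\kappa$.

With $y=e^s\Sigma^{1/2}\theta$, it follows that
$$\psi_{m,\Sigma}'(s)+d=\mathbb E\langle\nabla V(m+y)-\nabla V(m),y\rangle\in[e^{2s},\kappa^2e^{2s}].$$
So Lemma B.1 applies with $\tau=d/2$, $e^{2a}=d/(2\kappa^2)$ and $e^{2b}=2d$. Since $\varepsilon\ge e^{-d}$, we have $\log(J+2)/\tau\lesssim1$, which gives the stated range. ∎

### B.2 Proof of Proposition 4.3

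Fix a minimizer $z=(m,\Sigma,\Phi)$ over $\mathcal Z$. Put $\rho_k=\rho(z_k,z)$ and $H_k=\frac12\log(\Sigma_k^{-1/2}\Sigma\Sigma_k^{-1/2})$. Within step $k$, write $\eta=\eta_k$.

**Step 1: The stochastic gradient.** The geodesic from $z_k$ to $z$ is realized by
$$m_k+t(m-m_k)+e^{\Phi_k(u)+t(\Phi-\Phi_k)(u)}\,\Sigma_k^{1/2}e^{tH_k}\theta.$$
This curve has bounded speed and stays in a compact set on which $V$ is Lipschitz. At $t=0$ it has a density, so $V$ is almost surely differentiable there. We may therefore differentiate $\mathcal V$ under the expectation. With
$$\Delta_k=\langle\xi,m-m_k\rangle+\langle\Gamma,H_k\rangle+\lambda\,(\Phi-\Phi_k)(u),$$
strong convexity gives
$$\mathbb E[\Delta_k\mid z_k]\le\mathcal V(z)-\mathcal V(z_k)-\tfrac\alpha2\rho_k^2. \tag{8}$$

**Step 2: The center.** Since the projection is 1-Lipschitz,
$$\|m_{k+1}-m\|^2\le\|m_k-m\|^2+2\eta\langle\xi,m-m_k\rangle+\eta^2\|\xi\|^2.$$

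**Step 3: The scatter.** Let $Y_t=e^{t\Gamma}e^{2H_k}e^{t\Gamma}$ and
$$g(t)=\tfrac18\|\log Y_t\|_{\rm F}^2=\tfrac12\,\mathsf d\big(\Sigma_k^{1/2}e^{-2t\Gamma}\Sigma_k^{1/2},\Sigma\big)^2.$$
From $\dot Y_t=\Gamma Y_t+Y_t\Gamma$ we get $g'(t)=\frac12\operatorname{tr}(\Gamma\log Y_t)$, so $g'(0)=\langle\Gamma,H_k\rangle$.

Work in an eigenbasis of $Y_t$, with eigenvalues $y_i$. The formula for the derivative of the matrix logarithm gives
$$g''(t)=\frac12\sum_{i,j}\Gamma_{ij}^2\,(y_i+y_j)\frac{\log y_i-\log y_j}{y_i-y_j}=\sum_{i,j}\Gamma_{ij}^2\,x_{ij}\coth x_{ij},\qquad x_{ij}=\frac12\log\frac{y_i}{y_j},$$
where terms with $y_i=y_j$ are defined by continuity.

For $0\le t\le\eta$ we have $t\|\Gamma\|_{\rm op}\le\sigma/\beta\le1$, so $\operatorname{cond}Y_t\le e^4B^2$. Since $x\coth x\le1+|x|$, we obtain $g''\le\zeta\|\Gamma\|_{\rm F}^2$. The projection onto $\mathcal S_B$ is 1-Lipschitz, and so
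$$\mathsf d(\Sigma_{k+1},\Sigma)^2\le\mathsf d(\Sigma_k,\Sigma)^2+2\eta\langle\Gamma,H_k\rangle+\zeta\eta^2\|\Gamma\|_{\rm F}^2.$$

**Step 4: The profile.** Strong convexity of the proximal objective gives
$$\frac d{2\eta}\big(\|\Phi_{k+1}-\Phi\|_{L^2}^2-\|\Phi_k-\Phi\|_{L^2}^2\big)\le\lambda(\Phi-\Phi_{k+1})(u)+\mathcal H(\Phi)-\mathcal H(\Phi_{k+1})-\frac d{2\eta}\|w\|_{L^2}^2,$$
where $w=\Phi_k-\Phi_{k+1}$.

On a cell where $w$ has endpoint values $a$ and $b$, the integral of $w^2$ is $(a^2+ab+b^2)/(3J)\ge\max(a^2,b^2)/(4J)$. Hence $w(u)^2\le4J\|w\|_{L^2}^2$, and
$$\lambda w(u)-\frac d{2\eta}\|w\|_{L^2}^2\le\frac{2\eta J\lambda^2}d.$$

**Step 5: Summation.** Steps 2–4 yield
$$\frac{\rho_{k+1}^2-\rho_k^2}{2\eta_k}\le\Delta_k+\mathcal H(\Phi)-\mathcal H(\Phi_{k+1})+\frac{\zeta\sigma^2\eta_k}2.$$
Taking expectations and using (8),
$$\mathbb E[\mathcal V(z_k)+\mathcal H(\Phi_{k+1})]-\mathcal V(z)-\mathcal H(\Phi)\le\frac{\beta+\alpha k}2\,\mathbb E\rho_k^2-\frac{\beta+\alpha(k+1)}2\,\mathbb E\rho_{k+1}^2+\frac{\zeta\sigma^2\eta_k}2.$$
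By Jensen's inequality, $\Phi_0$ minimizes $\mathcal H$ over $\mathcal Q$. Thus $\sum_{k<K}\mathcal H(\Phi_k)\le\sum_{k<K}\mathcal H(\Phi_{k+1})$. Summing over $k$ and dividing by $K$ proves the claim. ∎

### B.3 Proof of Theorem 4.2

By Theorem 4.1, it suffices to make the bound in Proposition 4.3 at most $\varepsilon/2$. We may take
$$D^2=4M^2+d\log^2B+d(s_+-s_-)^2.$$

**Case (a).** Appendix A.2 allows $\alpha=0$. On $\mathcal Z$ we have $e^{s_-}B^{-1/2}\le\|y\|\le e^{s_+}B^{1/2}$. By (G), or under (LC) by the gradient bound in Appendix B.1, we may take $1\le\sigma\le(dR/\varepsilon)^C$. Choose
$$K=\lceil4\zeta\sigma^2D^2/\varepsilon^2\rceil,\qquad\beta=\sigma\sqrt{\zeta K}/D\ge\sigma.$$
The bound becomes $\sigma D\sqrt{\zeta/K}\le\varepsilon/2$.

For the running time, suppose that each proximal problem is solved to objective accuracy $\delta$. By strong convexity, the computed solution lies within $\rho$-distance $\sqrt{2\eta\delta}$ of the exact one. The first inequality of Step 4 then holds with additive error $\delta+D\sqrt{2\delta/\eta}$. After halving $\varepsilon$, an inverse-polynomial $\delta$ therefore suffices. The proximal objective is a convex quadratic plus logarithmic barriers, so an interior-point method reaches this accuracy in polynomial time.

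**Case (b).** On $\mathcal Z$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $d/\kappa^2\lesssim e^{2\Phi}\lesssim d$. As in Appendix A.3, $\mathcal V(z_t)-q(t)/2$ is convex. We have $\|Ae_j\|^2e^{2th_j}\ge\lambda_{\min}(\Sigma_t)\ge1/\kappa$, so (7) gives
$$q''(t)=2\|m_1-m_0\|^2+\frac4d\sum_j\|Ae_j\|^2e^{2th_j}\int_0^1e^{2\Phi_t}y_j^2\ \gtrsim\ \kappa^{-3}\rho(z_0,z_1)^2.$$
The last step uses $\sum_j\int y_j^2=\|H\|_{\rm F}^2+d\|\Phi_1-\Phi_0\|_{L^2}^2$, which holds because $\operatorname{tr}H=0$. So we may take $\alpha\asymp\kappa^{-3}$.

Next, $\|y\|^2\lesssim d\kappa$ and $\|\xi\|^2\le\kappa^2\|m+y\|^2\lesssim d\kappa^3$. Hence $\|\Gamma\|_{\rm F}+|\lambda|\lesssim d\kappa^2$, and we may take $\sigma^2\asymp\kappa^4(d^2+dJ)$. Also $D^2\lesssim d\log^2(e\kappa)\lesssim\sigma\log^2(e\kappa)$.

With $\beta=\sigma$, we have $\sum_{k<K}\eta_k\le(1+\log K)/\alpha$. The bound in Proposition 4.3 is then $\widetilde O\big(\kappa^7(d^2+dJ)/K\big)$. Since $J=\widetilde O(1/\varepsilon)$, this gives the stated $K$. The Wasserstein bound follows from (3). ∎

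### B.4 Proof of Proposition 4.4

We reduce from exact cover (Karp, 1972): given $Q\in\{0,1\}^{n\times d}$, decide whether $Qx=\mathbf 1$ for some $x\in\{0,1\}^d$. For $\beta\ge2$, define
$$g(t)=\log(1+|t|)-t\log2+2\operatorname{dist}(t,[0,1]),$$
$$W(x)=\sum_jg(x_j)+\|Qx-\mathbf 1\|_1,\qquad V=\beta W.$$
The function $g$ vanishes at $0$ and $1$, is concave between them, and has $g(1/2)>1/20$. Outside $[0,1]$ it grows at rate at least one. Therefore $g(t)\ge\operatorname{dist}(t,\{0,1\})/10$ and $\int e^{-g}\le3$.

The potential $V$ satisfies (HT), with $N_j(x)=|x_j|$ and $\phi_j(r)=\beta\log(1+r)$. It is Lipschitz, and $\langle x,\nabla W(x)\rangle\ge\|x\|_1-2d-n$ almost everywhere. So (G) holds with $p=\gamma=1$ and $R$ polynomial in $d$, $n$ and $\beta$.

Let $E(\mu)=\int V\,\mathrm d\mu+\int\mu\log\mu=\mathrm{KL}(\mu\,\|\,\pi)-\log Z$. Suppose that an exact cover exists. The uniform law on the ball of radius $1/\beta$ around it has $E\le P+d\log\beta$, where $P$ is polynomial in $d$ and $n$. On the other hand, the Gibbs variational principle for $e^{-W}$ gives
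$$E(\mu)\ge(\beta-1)\int W\,\mathrm d\mu-d\log3\qquad\text{for every }\mu.$$
A sample $X$ from the algorithm's output therefore satisfies
$$\mathbb E\,W(X)\le\frac{P+d\log(3\beta)+1}{\beta-1}\le\frac1{22}$$
for a polynomially large $\beta$. By Markov's inequality, $W(X)<1/11$ with probability at least $1/2$.

Let $\bar X$ be a nearest point of $\{0,1\}^d$ to $X$. On this event,
$$\|Q\bar X-\mathbf 1\|_\infty\le\|QX-\mathbf 1\|_\infty+\|X-\bar X\|_1\le11\,W(X)<1.$$
The entries of $Q\bar X$ are integers, so $\bar X$ is an exact cover. This can be verified in polynomial time, and hence $\mathsf{NP}=\mathsf{RP}$. ∎
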